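\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bl}[1]{{\mathbf #1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\up}{{\uparrow}}
\newcommand{\mr}{\mathrm{maxrank}}
\newcommand{\mnd}{\mathrm{maxNDrank}}

\begin{document}

\title{The Maximum Nondecreasing Rank over General Posets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nondecreasing (ND) rank of a tensor is the least number of outer products of nonnegative, monotone vectors that sum to it, where monotonicity in each mode refers to a given poset. In this article a combinatorial formula for the maximum ND rank is found. It applies to tensors of every order and depends only on how many connected upsets have each element as a minimal element. The formula is accurate up to a polylogarithmic factor whenever the posets have greatest elements, which covers the cones over all order polytopes. For arbitrary posets it is accurate up to a further factor that is polynomial in the number of maximal elements. The lower bound is realized by tensors with a unique ND factorization, built from random faces of the order cones. No comparable formula exists for general polyhedral cones: two pairs of $p$-dimensional cones can have the same face lattices while their maximum ranks are respectively linear and quadratic in $p$.
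\end{abstract}

\section{Introduction}
Every factorization model raises the question of how many terms are needed to represent everything that the model can represent. For nonnegative factorizations of $p_1\times\cdots\times p_k$ tensors with $p_1\leq\cdots\leq p_k$ the answer is $p_1\cdots p_{k-1}$ \cite{Sumi}. In statistical language, this is the number of classes at which a latent class model becomes saturated.

McCormack \cite{McCormack} recently introduced nondecreasing (ND) factorizations, in which the factors in mode $j$ must also be monotone over a poset $\mc{P}_j$ with $p_j$ elements. The answer now depends on the posets, and it can exceed both dimensions of a matrix. Suppose that the order cone of $\mc{P}_j$ has $q_j$ extremal rays, with $q_1\leq\cdots\leq q_k$. It is shown in \cite[Sec 7.1]{McCormack} that the maximum ND rank is at most $\min(p_1\cdots p_k,\,q_1\cdots q_{k-1})$. For matrices it is shown to equal $\min(q_1,q_2)$ if one cone is simplicial, and to be at least $2(p-1)$ if both posets consist of $p-1$ incomparable elements below a top element. The cases of arbitrary order cones and of general polyhedral cones are posed there as an open question.

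The same quantity has arisen in other fields. For cones over products of simplices it is the number of values of a shared random variable needed to produce all local correlations in a Bell scenario. Donohue and Wolfe \cite[App B]{DonohueWolfe} bound this number from below by using perfectly correlated outputs. Pe{\l}czy\'nski and Tomczak-Jaegermann \cite{Pelczynski} study the analogous length of nuclear representations, in the worst case over normed spaces of given dimensions.

The present paper addresses both parts of the open question. Let $\mu(x)$ be the number of connected upsets in which $x$ is minimal, and let $\mu_j(t)$ be the $t$th largest of these numbers in $\mc{P}_j$. Our main result, Theorem \ref{thm:Main}, states that the maximum ND rank equals
\begin{align}
\label{eqn:Gamma}
\Gamma=\max_{t_1,\ldots,t_k}\ \min\bigg\{\prod_{j=1}^k t_j,\ \ \min_{j}\prod_{l\neq j}t_l\,\mu_l(t_l)\bigg\}
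\end{align}
up to a factor of $O_k\big((m\log 4\Gamma)^{3k}\big)$, where $m$ bounds the number of maximal elements in a non-simplicial component of the posets. One has $m=1$ for chains, tree orders, umbrella orders, products of chains, Bell scenarios, and all of the posets in the data examples of \cite{McCormack}. In contrast, Theorem \ref{thm:NoFormula} shows that the face lattices of general polyhedral cones do not even determine the order of magnitude of the maximum rank.

The lower bound is the harder half of the main result. As in the fooling set method for nonnegative rank \cite{Fiorini}, and in the proof of \cite[Thm 7]{McCormack}, we use the vanishing of nonnegative functionals to restrict the terms of a factorization. The new ingredient is a supply of faces of the order cone that meet many prescribed levels but seldom meet one another at any given level. Greene's theorem on chains and antichains \cite{Greene} reduces their construction to a wide case and a narrow case. The narrow case uses a monotone disagreement coupling of a kind developed for Markov random fields \cite{Holley,BergMaes}.

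Sections \ref{sec:Notation} and \ref{sec:Prelim} collect notation and background, and Section \ref{sec:Formula} states the main theorem. Its upper and lower bounds are proved in Sections \ref{sec:Upper} and \ref{sec:Lower}. Section \ref{sec:Applications} evaluates the formula for particular orders. Section \ref{sec:General} treats general polyhedral cones, and the last section describes what remains open.

\section{Notation}
\label{sec:Notation}
Posets are finite and non-empty, tensors have order $k\geq2$, logarithms are in base two, and $[p]=\{1,\ldots,p\}$. The smallest upset containing an element or set $S$ is $\up S$. A subset of a poset is \textbf{connected} if it is non-empty and the graph joining its comparable elements is connected. For upsets this is the same as being connected in the Hasse diagram. The indicator vector of $U$ is $\bl{1}_U$. The order cone $\mc{C}(\mc{P})$ consists of all nonnegative $\bl{f}\in\mb{R}^{\mc{P}}$ with $f_x\leq f_y$ whenever $x\preceq y$. Elements of a dual cone $\mc{C}^*$ are regarded as linear functionals.

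Let $\mc{C}_1,\ldots,\mc{C}_k$ be polyhedral cones that are proper, meaning pointed and full-dimensional. A \textbf{factorization} of a tensor is a way of writing it as a sum of non-zero terms $\otimes_{j=1}^k\bl{v}^{(j)}$ with $\bl{v}^{(j)}\in\mc{C}_j$. The tensors that have a factorization form the proper cone $\otimes_{j=1}^k\mc{C}_j$. The \textbf{rank} of such a tensor will mean the least number of terms in a factorization, and $\mr(\mc{C}_1,\ldots,\mc{C}_k)$ is the largest rank that occurs. When $\mc{C}_j=\mc{C}(\mc{P}_j)$ these are the ND rank and $\mnd$. A tensor has a \textbf{unique} factorization if its shortest factorization is unique up to the order of the terms.

\section{Preliminaries on Order Cones and Posets}
\label{sec:Prelim}
The extremal rays of $\mc{C}(\mc{P})$ are generated by the vectors $\bl{1}_U$ with $U$ a connected upset \cite{Garcia}. Turning any collection of the inequalities $f_x\leq f_y$ and $f_x\geq0$ into equalities gives a face. In particular, one may require $\bl{f}$ to be constant on some connected sets and zero on another set. We will use the defining property of a face $\mc{F}$: if a sum of vectors of the cone lies in $\mc{F}$, then so does every summand.

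The order cone of a poset is the Cartesian product of the order cones of its components. A collider occurs when one element covers two others. If there are no colliders, every connected upset has the form $\up x$ and the order cone is simplicial \cite[Thm 2]{McCormack}. The order cones of posets with a greatest element are exactly the cones over the order polytopes of \cite{Stanley}.

Four classical results will be needed.
\begin{itemize}
\item \emph{Dilworth's theorem} \cite{Dilworth}. A poset whose antichains have at most $a$ elements is a union of $a$ chains.
\item \emph{Greene's theorem} \cite{Greene}, \cite[Thm 2.1]{BritzFomin}. For every poset with $t$ elements there is a Young diagram with $t$ cells such that, for all $n$ and $h$, a largest union of $n$ chains has as many elements as the first $n$ rows, and a largest union of $h$ antichains has as many elements as the first $h$ columns.
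\item \emph{Daykin's inequality} \cite{Daykin}, \cite[Ch 6]{AlonSpencer}. For finite families of sets $\mc{A}$ and $\mc{B}$,
\[
|\mc{A}||\mc{B}|\leq|\{A\cup B:A\in\mc{A},B\in\mc{B}\}|\cdot|\{A\cap B:A\in\mc{A},B\in\mc{B}\}|.
\]
\item \emph{Tur\'an's theorem} \cite{AlonSpencer}. A graph with $N$ vertices and average degree $d$ has an independent set of size at least $N/(d+1)$.
\end{itemize}

\begin{definition}[Array]
An $n\times h$ array in a poset is a collection of distinct elements $y_{ab}$, $a\in[n]$, $b\in[h]$, such that $y_{a1}\succ\cdots\succ y_{ah}$ for each $a$, and such that $y_{ab}\succ y_{a'b'}$ only if $b<b'$.
\end{definition}

The following lemma is a form of the orthogonality of chain and antichain families described in \cite[Sec 5]{BritzFomin}.

\begin{lemma}
\label{lem:Array}
A poset with $t$ elements contains an $n\times h$ array with $nh\geq t/(1+\log t)$.
\end{lemma}
\begin{proof}
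Let $\nu_1\geq\nu_2\geq\cdots$ be the row lengths of Greene's diagram. Choose $n$ to maximize $n\nu_n$ and put $h=\nu_n$. Then $t=\sum_i\nu_i\leq nh\sum_{i\leq t}1/i\leq nh(1+\log t)$. The first $n$ rows and the first $h$ columns cover the diagram and overlap in $nh$ cells. Hence some union of $n$ chains and some union of $h$ antichains have an intersection $Y$ with $|Y|\geq nh$. No chain in $Y$ has more than $h$ elements, so the $n$ chains partition $Y$ into sets $y_{a1}\succ\cdots\succ y_{ah}$. If $y_{ab}\succ y_{a'b'}$, then $y_{a1},\ldots,y_{ab},y_{a'b'},\ldots,y_{a'h}$ is a chain with $b+h-b'+1$ elements, which forces $b<b'$.
\end{proof}

\section{A Formula for the Maximum ND Rank}
\label{sec:Formula}
The numbers $p_j$ and $q_j$ do not record how the extremal rays are spread over the coordinates. A small antichain below a common element can create most of the rays of a large cone while having little effect on the rank. We therefore count rays one element at a time.

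\begin{definition}[Multiplicity]
The multiplicity $\mu(x)$ of $x\in\mc{P}$ is the number of connected upsets that have $x$ as a minimal element. The multiplicities in $\mc{P}_j$ are listed as $\mu_j(1)\geq\cdots\geq\mu_j(p_j)\geq1$.
\end{definition}

If $\mc{P}$ has a greatest element, then $\mu(x)$ is the number of antichains that contain $x$. For positive vectors $\bl{t},\bl{s}\in\mb{R}^k$ put
\[
\Phi(\bl{t},\bl{s})=\min\bigg\{\prod_{j=1}^kt_j,\ \ \min_j\prod_{l\neq j}t_ls_l\bigg\}.
\]
The number $\Gamma$ in \eqref{eqn:Gamma} is the maximum of $\Phi(\bl{t},\bl{s})$ over $t_j\in[p_j]$ with $s_j=\mu_j(t_j)$.

\begin{theorem}
\label{thm:Main}
Let $\mc{P}_1,\ldots,\mc{P}_k$ be arbitrary posets. Among their connected components that contain a collider, let $m$ be the largest number of maximal elements, with $m=1$ if there is no such component. Put $L=m\log(4\Gamma)$. Then
\[
\frac{\Gamma}{c_kL^{3k}}\leq\mnd\leq c_kL^{2k}\,\Gamma,
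\]
where $c_k$ depends only on $k$. Moreover, some tensor of ND rank at least $\Gamma/(c_kL^{3k})$ has a unique ND factorization.
\end{theorem}

The proof occupies the next two sections. A component without colliders can be replaced by an antichain of the same size. This leaves the multiplicities equal to one and changes the cone by a linear isomorphism, which affects neither rank nor uniqueness. We may thus assume that \emph{every} component has at most $m$ maximal elements.

When all cones are simplicial, $\Gamma$ is the product of the $k-1$ smallest $p_j$, which is the exact maximum nonnegative rank. In general $\Gamma$ can be computed in time polynomial in $N=p_1\cdots p_k$, although the cones may have exponentially many rays. Indeed, truncating the multiplicities at $N$ does not change $\Gamma$. The upsets counted by $\mu(x)$ are those obtained from $\up x$ by repeatedly adjoining a set $\up z$ that meets the current upset and has $z\not\prec x$. A search through them can be stopped once $N$ have been found.

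The error of the formula must grow polynomially in $m$. Let $\mc{P}_1$ be the zigzag $y_1\succ x_1\prec y_2\succ\cdots\succ x_{m-1}\prec y_m$ and let $\mc{P}_2$ be a chain with $m^3$ elements. Then $\mu(x_i)=i(m-i)$, so $\Gamma$ has order $m^3$. The maximum ND rank is $\binom{m+1}{2}$ by \cite[Thm 6]{McCormack}.

\section{An Upper Bound from Independent Extremal Rays}
\label{sec:Upper}
The two upper bounds in \cite{McCormack} come from linear independence and from merging terms that share all but one factor. The next lemma uses both at once.

\begin{lemma}
\label{lem:Independent}
For every non-zero $\bl{T}\in\otimes_{j=1}^k\mc{C}_j$ there is a set $M$ of $k$-tuples of extremal rays such that the outer products of the tuples are linearly independent, any two tuples differ in at least two modes, and the rank of $\bl{T}$ is at most $k|M|$.
\end{lemma}
\begin{proof}
By Carath\'eodory's theorem, $\bl{T}$ is a positive combination of linearly independent outer products of extremal rays. Let $E$ be the set of tuples that occur, and let $M\subseteq E$ be maximal subject to any two of its tuples differing in at least two modes. Each tuple of $E$ agrees with some tuple of $M$ outside some mode $j$. Group the terms according to this tuple of $M$ and this $j$. There are at most $k|M|$ groups, and each sums to a single outer product of vectors in the cones.
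\end{proof}

To use linear independence we bound the dimension spanned by the upsets whose minimal elements all have large multiplicity.

\begin{lemma}
\label{lem:Span}
Suppose that every component of $\mc{P}$ has at most $m$ maximal elements. Let $a\geq0$ be an integer and $X=\{x:\mu(x)\geq2^a\}$. The vectors $\bl{1}_U$, for connected upsets $U$ with all minimal elements in $X$, span a space of dimension at most $m(a+1)|X|$.
\end{lemma}
\begin{proof}
It suffices to treat one component. Take an antichain of size $w\geq1$ outside $X$ that lies below a single maximal element. Each of its non-empty subsets generates a connected upset, so its elements satisfy $2^{w-1}\leq\mu(x)<2^a$. Thus $w\leq a$, and Dilworth's theorem covers the complement of $X$ by $ma$ chains.

Let $K$ be one of these chains. The sets $K\cap\up x$ with $x\in X$ are nested, and $K\cap U$ is a union of some of them, so it equals one of them. The restrictions of the vectors $\bl{1}_U$ to $K$ therefore span at most $|X|$ dimensions, as do their restrictions to $X$. The total is at most $(ma+1)|X|$.
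\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:Main}]
Apply Lemma \ref{lem:Independent} to a tensor of maximum ND rank, identifying extremal rays with connected upsets. Put $b=\lfloor\log|M|\rfloor+1$. Define the \emph{class} of a connected upset to be the largest $a\in\{0,\ldots,b\}$ such that all of its minimal elements have multiplicity at least $2^a$. There is a subset $M'\subseteq M$ with $|M'|\geq|M|/(b+1)^k$ whose tuples all have the same classes $(a_1,\ldots,a_k)$. Let $t_j\geq1$ be the number of elements of $\mc{P}_j$ with multiplicity at least $2^{a_j}$, and put $s_j=\mu_j(t_j)\geq2^{a_j}$. Linear independence and Lemma \ref{lem:Span} give
\[
|M'|\leq m^k(b+1)^k\prod_{j=1}^kt_j.
\]
Next we claim that $|M'|\leq2^{k-1}\prod_{l\neq j}t_ls_l$ for every $j$. If $a_l=b$ for some $l\neq j$, this holds because $s_l\geq2^b>|M|$. Otherwise, for each $l\neq j$, an upset of class $a_l$ has a minimal element $x$ with $2^{a_l}\leq\mu(x)<2^{a_l+1}$. There are at most $2t_ls_l$ such upsets. The claim follows since a tuple of $M$ is determined by its entries outside mode $j$.

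As $b+1\geq2$, the two estimates give $|M'|\leq m^k(b+1)^k\Gamma$. Hence
\begin{align}
\label{eqn:Bootstrap}
|M|\leq m^k\big(\log(4|M|)\big)^{2k}\,\Gamma.
\end{align}
Since $(\log 4x)^{2k}=O_k(\sqrt{x})$ for $x\geq1$, it follows that $|M|=O_k(m^{2k}\Gamma^2)$, and so $\log(4|M|)=O_k(\sqrt{m}\log(4\Gamma))$. Substituting this into \eqref{eqn:Bootstrap} yields $k|M|=O_k(L^{2k}\Gamma)$.
\end{proof}

\section{A Lower Bound from Random Faces}
\label{sec:Lower}
\subsection{Frames and Tensors of Large Rank}
We first isolate a property of a single cone that produces large ranks in tensor products.

\begin{definition}[Frame]
Let $t$ be a positive integer and $s>0$. A $(t,s)$-frame of a proper polyhedral cone $\mc{C}$ consists of fixed functionals $\bl{g}_1,\ldots,\bl{g}_t\in\mc{C}^*$ and a random face $\mc{F}$ of $\mc{C}$ such that, for every $i\in[t]$:
\begin{enumerate}
\item[(F1)] $\mc{F}$ always contains a vector $\bl{v}$ with $\bl{g}_i(\bl{v})=1$ and $\bl{g}_{i'}(\bl{v})=0$ for all $i'\neq i$.
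\item[(F2)] If $\mc{F}'$ is an independent copy of $\mc{F}$, then $\bl{g}_i$ is positive somewhere on $\mc{F}\cap\mc{F}'$ with probability at most $1/s$.
\end{enumerate}
\end{definition}

For example, consider the cone over the product of a simplex with $t$ vertices and a simplex with $s$ vertices. A $(t,s)$-frame is given by the barycentric coordinates of the first simplex and the face lying over a uniformly random vertex of the second.

\begin{theorem}
\label{thm:Frames}
If each $\mc{C}_j$ has a $(t_j,s_j)$-frame, then some tensor in $\otimes_{j=1}^k\mc{C}_j$ has a unique factorization and rank at least $\Phi(\bl{t},\bl{s})/(k+1)$.
\end{theorem}
\begin{proof}
Write $\bl{g}^{(j)}_a$ for the functionals of the $j$th frame, and put $I=[t_1]\times\cdots\times[t_k]$ and $\Phi=\Phi(\bl{t},\bl{s})$. For every $j$, attach an independent copy of the $j$th random face to each mode-$j$ fibre of $I$. Let $\mc{F}^{(j)}(i)$ be the face attached to the mode-$j$ fibre through $i\in I$. It does not depend on the coordinate $i_j$.

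Say that distinct $i,i'\in I$ \emph{clash} if they differ in only one mode $j$ and, for every $l\neq j$, the functional $\bl{g}^{(l)}_{i_l}$ is positive somewhere on $\mc{F}^{(l)}(i)\cap\mc{F}^{(l)}(i')$. The $2(k-1)$ faces involved are independent. By (F2), two indices that differ only in mode $j$ clash with probability at most $1/\prod_{l\neq j}s_l$. We can therefore fix the faces so that the graph of clashes has average degree at most
\[
\sum_{j=1}^k\frac{t_j}{\prod_{l\neq j}s_l}=\sum_{j=1}^k\frac{|I|}{\prod_{l\neq j}t_ls_l}\leq\frac{k|I|}{\Phi}.
\]
Since $1\leq|I|/\Phi$, Tur\'an's theorem provides a set $S\subseteq I$ without clashes that has $|S|\geq\Phi/(k+1)$.

For $i\in S$, let $\Pi^{(j)}(i)$ be the set of vectors in $\mc{F}^{(j)}(i)$ on which $\bl{g}^{(j)}_{i_j}$ equals one and the other functionals of the $j$th frame vanish. By (F1) it is a non-empty polyhedron in $\mc{C}_j$. Choose $\bs{\theta}_j$ in the interior of $\mc{C}_j^*$ so that it takes distinct values on the vertices of each of these finitely many polyhedra. Then $\bs{\theta}_j$ has a unique minimizer $\bl{v}^{(j)}(i)$ on $\Pi^{(j)}(i)$. Define
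\[
\bl{T}_i=\otimes_{j=1}^k\bl{v}^{(j)}(i),\qquad\bl{T}=\sum_{i\in S}\bl{T}_i.
\]
For $i\in I$ put $\bl{G}_i=\otimes_{j=1}^k\bl{g}^{(j)}_{i_j}$. Then $\bl{G}_i(\bl{T})$ is one if $i\in S$ and zero otherwise.

Let $\bl{X}=\otimes_{j=1}^k\bl{u}^{(j)}$ be a term in any factorization of $\bl{T}$, and say that $\bl{X}$ \emph{sees} $i$ if $\bl{G}_i(\bl{X})>0$. The indices seen by $\bl{X}$ form a Cartesian product that is contained in $S$. We claim that
\begin{align}
\label{eqn:InFace}
\bl{X}\text{ sees }i\quad\Longrightarrow\quad\bl{u}^{(l)}\in\mc{F}^{(l)}(i)\text{ for every }l.
\end{align}
To see this, contract $\bl{T}$ with $\bl{g}^{(j)}_{i_j}$ in every mode $j\neq l$. The result is the sum of $\bl{v}^{(l)}(i')$ over those $i'\in S$ on the mode-$l$ fibre through $i$, and so it lies in $\mc{F}^{(l)}(i)$. Computed from the given factorization, the same vector is a sum of elements of $\mc{C}_l$, one of which is a positive multiple of $\bl{u}^{(l)}$. Since $\mc{F}^{(l)}(i)$ is a face, \eqref{eqn:InFace} follows.

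If $\bl{X}$ saw two indices, it would see two that differ in only one mode. By \eqref{eqn:InFace} these would clash. Thus each term sees at most one index. Every $i\in S$ is seen by some term, so the rank of $\bl{T}$ is $|S|$.

For uniqueness let $\bs{\Theta}=\otimes_{j=1}^k\bs{\theta}_j$. If $\bl{X}$ sees $i$, then it sees no other index, so $\bl{u}^{(j)}/\bl{g}^{(j)}_{i_j}(\bl{u}^{(j)})\in\Pi^{(j)}(i)$ for every $j$. Hence $\bs{\Theta}(\bl{X})\geq\bl{G}_i(\bl{X})\bs{\Theta}(\bl{T}_i)$, with equality only if $\bl{X}=\bl{G}_i(\bl{X})\bl{T}_i$. If $\bl{X}$ sees no index, then $\bs{\Theta}(\bl{X})>0$. When these inequalities are summed over all terms, both sides equal $\bs{\Theta}(\bl{T})$, so none of them is strict. Every term is therefore a multiple of some $\bl{T}_i$, and a shortest factorization consists of the $\bl{T}_i$ themselves.
\end{proof}

It remains to show that $t$ elements of multiplicity at least $s$ give an order cone a frame with parameters close to $(t,s)$.

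\subsection{Frames from Wide Arrays}
In a wide array a few chains can be set aside to hold a random binary word, with one bit stored in the parity of the position at which an upset cuts each of them.

\begin{lemma}
\label{lem:Wide}
Suppose that $\mc{P}$ contains an $n\times h$ array whose elements have a common upper bound $r$. For every integer $0\leq w<n$, the cone $\mc{C}(\mc{P})$ has an $\big((n-w)\lceil h/2\rceil,\,2^w\big)$-frame.
\end{lemma}
\begin{proof}
For $a\in[n]$ and $0\leq b\leq h$ define $\bl{g}_{ab}(\bl{f})=f_{y_{ab}}-f_{y_{a,b+1}}$, where $f_{y_{a0}}$ stands for $f_r$ and $f_{y_{a,h+1}}$ for zero. These functionals are nonnegative on $\mc{C}(\mc{P})$, and $\sum_b\bl{g}_{ab}(\bl{f})=f_r$. If $U$ is an upset containing $r$, then $\bl{g}_{ab}(\bl{1}_U)$ is one when $U$ contains exactly $b$ elements of chain $a$, and zero otherwise.

The functionals of the frame are the $\bl{g}_{ab}$ with $a>w$ and $b$ odd. For a uniformly random $z\in\{0,1\}^w$, the face is
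\[
\mc{F}_z=\{\bl{f}\in\mc{C}(\mc{P}):\bl{g}_{ab}(\bl{f})=0\text{ whenever }a\leq w\text{ and }b\not\equiv z_a\ (\mathrm{mod}\ 2)\}.
\]
If $z_a\neq z'_a$ for some $a$, then every $\bl{f}\in\mc{F}_z\cap\mc{F}_{z'}$ has $f_r=\sum_b\bl{g}_{ab}(\bl{f})=0$, and so vanishes on the array. This proves (F2).

For (F1), fix $a>w$ and an odd $b$, and put
\[
V=\{y_{a'b'}:b'<b\}\cup\{y_{ab}\}\cup\{y_{a'b}:a'\leq w,\ z_{a'}=1\}.
\]
By the definition of an array, $\up V$ meets the array exactly in $V$. It contains $r$. It has $b$ elements of chain $a$ and of each chain $a'\leq w$ with $z_{a'}=1$, and it has the even number $b-1$ of elements of every other chain. Thus $\bl{1}_{\up V}\in\mc{F}_z$. The functional $\bl{g}_{ab}$ equals one on this vector and the other functionals of the frame vanish on it.
\end{proof}

\subsection{Frames from Chains}
A narrow poset need not contain an antichain large enough to hold such a word. Here we choose a random upset through each element of a chain and couple the choices so that they span a face. For $A\subseteq Z\subseteq\mc{P}$, write $\mc{U}(Z,A)$ for the family of all upsets $U$ with $U\cap Z=A$. The next lemma adapts the couplings of \cite{Holley,BergMaes} to these families.

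\begin{lemma}
\label{lem:Coupling}
Let $A\subseteq B\subseteq Z$, where $B\setminus A$ is connected and the families $\mc{U}(Z,A)$ and $\mc{U}(Z,B)$ are non-empty. There is a random pair $(U,V)$, with $U$ uniform on $\mc{U}(Z,A)$ and $V$ uniform on $\mc{U}(Z,B)$, for which $U\subseteq V$ and $V\setminus U$ is always connected.
\end{lemma}
\begin{proof}
We use induction on $|\mc{P}\setminus Z|$. First suppose that no element outside $Z$ is comparable to an element of $B\setminus A$. Being an upset is a condition on comparable pairs, and both $A$ and $B$ satisfy it for pairs within $Z$. Hence, for $Y\subseteq\mc{P}\setminus Z$, the set $A\cup Y$ is an upset if and only if $B\cup Y$ is. Choose such a $Y$ uniformly and take $(U,V)=(A\cup Y,B\cup Y)$.

Otherwise pick $z\notin Z$ comparable to an element of $B\setminus A$. Let $\alpha$ and $\beta$ be the proportions of upsets containing $z$ in $\mc{U}(Z,A)$ and $\mc{U}(Z,B)$ respectively. Take $U\in\mc{U}(Z,A)$ with $z\in U$ and $V\in\mc{U}(Z,B)$ with $z\notin V$. Then $U\cup V$ lies in $\mc{U}(Z,B)$ and contains $z$, while $U\cap V$ lies in $\mc{U}(Z,A)$ and does not. Daykin's inequality gives $\alpha(1-\beta)\leq\beta(1-\alpha)$, that is, $\alpha\leq\beta$.

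Draw $\xi$ uniformly from $(0,1)$. Add $z$ to $Z$, add it to $A$ if $\xi<\alpha$, and add it to $B$ if $\xi<\beta$. The new sets satisfy the hypotheses of the lemma, so the induction hypothesis supplies $(U,V)$. The element $z$ is included with the correct probability on each side, and so both marginals are uniform on the original families.
\end{proof}

This coupling concerns all upsets, whereas multiplicities count only the connected ones. The next proof bridges the gap by first sampling the part of the upset that decides whether it is connected.

\begin{lemma}
\label{lem:Chain}
Let $\mc{P}$ have at most $m$ maximal elements and contain a chain of $h_0$ elements, each of multiplicity at least $s\geq1$. Put $w=\lceil\log s\rceil$. Then $\mc{C}(\mc{P})$ has a $(t,s/2)$-frame with $t\geq h_0/(m(w+1))$.
\end{lemma}
\begin{proof}
The sets of maximal elements above the members of the chain are non-empty and nested. We can therefore find a subchain $x_1\succ\cdots\succ x_h$, with $h\geq h_0/m$, on which this set is always the same set $J$. Let $D$ consist of all $y$ with $y\preceq r$ for some maximal element $r\notin J$. Then $D$ is disjoint from every $\up x_i$.

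For an upset $U$ containing $x_1$, whether $U$ is connected depends only on $U\cap D$. Indeed, join two maximal elements of $U$ when they have a common lower bound in $U$. The upset is connected exactly when this graph is. The members of $J$ are joined to one another through $x_1$, and all other vertices and edges are determined by $U\cap D$. In particular $U$ is connected if $U\cap D=\emptyset$.

Say that an upset has \emph{level} $i$ if it meets the subchain in $\{x_1,\ldots,x_i\}$. There are at least $\mu(x_i)\geq s$ connected upsets of level $i$. For $B\subseteq D$, let $N_i(B)$ count the upsets of level $i$ that meet $D$ in $B$. The upset $\up x_i$ shows that $N_i(\emptyset)\geq1$. Daykin's inequality gives
\begin{align}
\label{eqn:Levels}
N_a(B)\,N_i(\emptyset)\leq N_i(B)\,N_a(\emptyset)\qquad\text{for }a\leq i.
\end{align}
Choose $I\subseteq[h]$ with $|I|\geq h/(w+1)$ on which $\min\{w,\lfloor\log N_i(\emptyset)\rfloor\}$ is constant, and put $a=\min I$. We define a random set $A\subseteq D$ for which
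\begin{align}
\label{eqn:Spread}
\Pr(A=B)\leq\frac{2N_i(B)}{s}\qquad\text{for all }i\in I,\ B\subseteq D.
\end{align}
If the constant value is $w$, then $N_i(\emptyset)\geq s$ on $I$, and we take $A=\emptyset$. Otherwise let $A$ be the intersection of $D$ with a uniformly random connected upset of level $a$. Then $\Pr(A=B)\leq N_a(B)/s$. In this case $N_a(\emptyset)\leq2N_i(\emptyset)$ for $i\in I$, so \eqref{eqn:Levels} gives $N_a(B)\leq2N_i(B)$, and \eqref{eqn:Spread} follows.

In either case $A$ is the intersection of $D$ with a connected upset of level $a$. Adjoining $\up x_i$ to that upset shows that $N_i(A)\geq1$ for all $i\geq a$. Condition on $A$. Apply Lemma \ref{lem:Coupling}, with $Z=D\cup\{x_1,\ldots,x_h\}$, to each pair of consecutive levels from $a$ to $h$, and join the couplings into a Markov chain. This gives upsets
\[
U_a\subset U_{a+1}\subset\cdots\subset U_h,
\]
where $U_i$ is uniform among the $N_i(A)$ upsets of level $i$ that meet $D$ in $A$. The blocks $U_a$, $U_{a+1}\setminus U_a,\ldots,U_h\setminus U_{h-1}$ are connected and contain $x_a,x_{a+1},\ldots,x_h$ respectively. By \eqref{eqn:Spread}, for $i\in I$ the upset $U_i$ takes no value with unconditional probability greater than $2/s$.

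Let $\mc{F}$ be the face of $\mc{C}(\mc{P})$ on which $\bl{f}$ is constant on each block and zero outside $U_h$. For $i\in I$ put $\bl{g}_i(\bl{f})=f_{x_i}-f_{x_{i+1}}$, reading $f_{x_{h+1}}$ as zero. The vectors $\bl{1}_{U_i}\in\mc{F}$ establish (F1). If $\bl{f}\in\mc{F}$ and $\bl{g}_i(\bl{f})>0$, then $U_i=\{y:f_y\geq f_{x_i}\}$. Two independent copies of $\mc{F}$ can therefore share such an $\bl{f}$ only if they have the same $U_i$. This has probability at most $2/s$, which is (F2).
\end{proof}

\subsection{Frames in an Arbitrary Order Cone}
\begin{proof}[Proof of the lower bound in Theorem \ref{thm:Main}]
Choose $\bl{t}$ and $\bl{s}$ attaining $\Gamma$, and replace every entry larger than $\Gamma$ by $\Gamma$. All entries are positive integers, so we still have $\Phi(\bl{t},\bl{s})\geq\Gamma$. Put $\lambda=\log(4\Gamma)\geq2$, so that $L=m\lambda$.

Fix a mode $j$, mark $t_j$ elements of multiplicity at least $s_j$, and put $w=\lceil\log s_j\rceil\leq\lambda-1$. Consider a component of $\mc{P}_j$ containing $\tau\geq1$ marked elements. At least $\tau/m$ of them have a common upper bound. By Lemma \ref{lem:Array}, these contain an $n\times h$ array with $nh\geq\tau/(m\lambda)$.

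If $n\geq2w$, Lemma \ref{lem:Wide} gives a frame with at least $nh/4\geq\tau/(4m\lambda)$ functionals. If $n<2w$, then $h\geq\tau/(2m\lambda^2)$, and Lemma \ref{lem:Chain} gives a frame with at least $\tau/(2m^2\lambda^3)$ functionals. In both cases the order cone of the component has a $(\tau',s_j/2)$-frame with $\tau'\geq\tau/(2L^3)$.

Pool the functionals from all components and take the Cartesian product of their random faces, using the face $\{\bl{0}\}$ for components with no marked element. This is a $(t_j',s_j/2)$-frame of $\mc{C}(\mc{P}_j)$ with $t_j'\geq t_j/(2L^3)$. Theorem \ref{thm:Frames} now gives a tensor with a unique ND factorization and ND rank at least $\Gamma/\big((k+1)(4L^3)^k\big)$.
\end{proof}

\section{Applications to Particular Orders}
\label{sec:Applications}
Every integer between the least typical real rank and the maximum ND rank is a typical ND rank \cite[Thm 9]{McCormack}. The estimates in this section therefore also locate the upper end of the range of typical ranks.

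For matrices with $\mc{P}_1=\mc{P}_2$, replacing the smaller of $t_1,t_2$ by the larger cannot decrease $\Phi$. The formula becomes
\[
\Gamma=\max_t\ t\cdot\min\{t,\mu_1(t)\}.
\]
As an illustration, suppose that a quantity measured at times $1,\ldots,n$ is only assumed to increase over gaps of at least $w$ time steps.

\begin{corollary}
Let $n\geq2$ and $1\leq w\leq n$. Order $[n]$ by $x\prec y$ if $y-x\geq w$, and adjoin a greatest element. For matrices with this poset in both modes, the maximum ND rank is $n\min(n,2^w)$ up to a factor polylogarithmic in $n$.
\end{corollary}
\begin{proof}
The antichains in $[n]$ are the subsets of windows of $w$ consecutive integers. Hence $2^{w-1}\leq\mu(x)\leq w2^{w-1}$ for $x\in[n]$, while the greatest element has multiplicity one. It follows that $\Gamma$ is within a factor $O(\log n)$ of $n\min(n,2^w)$. Apply Theorem \ref{thm:Main} with $m=1$.
\end{proof}

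The maximum ND rank thus passes through every exponent between one and two as the gap grows to $\log n$. The same is true of the greatest length of a unique factorization. Uniqueness is therefore possible with far more terms than the matrix has rows or columns, a range in which no factorization is separable.

The formula also identifies when the dimension bound $p^k$ has the correct exponent.

\begin{corollary}
Fix $k$, and consider a sequence of posets with $p\to\infty$ elements and $m=p^{o(1)}$, each used in all $k$ modes. Then $\mnd=p^{k-o(1)}$ if and only if $p^{1-o(1)}$ elements have multiplicity at least $p^{1/(k-1)-o(1)}$.
\end{corollary}
\begin{proof}
As $\Gamma\leq p^k$, Theorem \ref{thm:Main} gives $\mnd=\Gamma p^{o(1)}$. If there are $t$ elements as described, taking every $t_j=t$ shows that $\Gamma=p^{k-o(1)}$. Conversely, if $\Gamma=p^{k-o(1)}$, a maximizer in \eqref{eqn:Gamma} has every $t_j=p^{1-o(1)}$ and $\prod_{l\neq1}\mu_l(t_l)\geq p^{1-o(1)}$. One of these $k-1$ factors is at least $p^{1/(k-1)-o(1)}$.
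\end{proof}

For specific posets a direct use of frames can avoid the logarithms. The product order $[2n]\times[2n]$, with $p=4n^2$ elements, contains the $n\times n$ array $y_{ab}=(a,2n+1-a-b)$. Lemma \ref{lem:Wide} with $w=\lceil2\log n\rceil$ and Theorem \ref{thm:Frames} show that its maximum ND rank is $\Theta_k(p^k)$.

Finally, consider a party in a Bell scenario whose measurements have $v_1,\ldots,v_d$ possible outcomes. Cumulative probabilities identify the cone of its response functions with the order cone of $d$ disjoint chains, of sizes $v_i-1$, below a common top element. The elements of chain $i$ have multiplicity $\prod_{i'\neq i}v_{i'}$. For any fixed number of parties, Theorem \ref{thm:Main} thus determines the classical Carath\'eodory number of \cite{DonohueWolfe} up to a polylogarithmic factor, however unequal the numbers of measurements and outcomes may be.

\section{The Maximum Rank for General Polyhedral Cones}
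\label{sec:General}
For two proper cones in $\mb{R}^p$ the maximum rank lies between $p$ and $p^2$. We now show that both extremes occur, up to constants, within a single combinatorial type. The cones come from the standard lifting of points to a paraboloid \cite{Edelsbrunner}, and the quadratic bound uses perfectly correlated factors as in \cite{DonohueWolfe,McCormack}.

\begin{theorem}
\label{thm:NoFormula}
For every $p\geq4$ there are proper polyhedral cones $\mc{C},\mc{C}'\subset\mb{R}^p$ whose extremal rays have the same oriented matroid, and which hence have isomorphic face lattices, such that
\[
\mr(\mc{C},\mc{C})\geq\binom{p-1}{2},\qquad\mr(\mc{C},\mc{C}')\leq7p.
\]
\end{theorem}
\begin{proof}
Put $d=p-2$ and $\hat{\bl{y}}=(1,\bl{y},\Vert\bl{y}\Vert^2)$ for $\bl{y}\in\mb{R}^d$. Fix a regular simplex centered at the origin whose vertices have norm one. Its inradius is $1/d$. A \emph{configuration of ratio} $\rho>8d$ is a union $Y$ of $d$ shells $Y_1,\ldots,Y_d$, where $Y_i$ is obtained by moving each vertex of the simplex by less than $1/(2d)$ and then scaling by $\rho^i$. Each shell has $p-1$ points, and
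\begin{align}
\label{eqn:Shell}
\frac{\rho^i}{2}\leq\Vert\bl{y}\Vert\leq2\rho^i\ \text{ for }\bl{y}\in Y_i,\qquad\max_{\bl{y}\in Y_i}\langle\bl{z},\bl{y}\rangle\geq\frac{\rho^i\Vert\bl{z}\Vert}{2d}\ \text{ for all }\bl{z}.
\end{align}
We also require any $p$ of the vectors $\hat{\bl{y}}$ to be linearly independent, and the matrices $\bl{y}\bl{y}^\intercal$ to span all symmetric $d\times d$ matrices. Both conditions hold generically. The cone $\mc{C}_Y$ generated by the $\hat{\bl{y}}$ is proper. Each $\hat{\bl{y}}$ is extremal, since $\Vert\bl{y}'-\bl{y}\Vert^2$ is a linear function of $\hat{\bl{y}}'$.

Let $X$ be a configuration. There is a bilinear form taking the value $\Vert\bl{x}-\bl{x}'\Vert^2$ at $(\hat{\bl{x}},\hat{\bl{x}}')$. It is nonnegative on $\mc{C}_X\otimes\mc{C}_X$, and the only terms on which it vanishes are the multiples of the matrices $\hat{\bl{x}}\otimes\hat{\bl{x}}$, $\bl{x}\in X$. A positive combination of these matrices can therefore be factored only by using them. They span at least $\binom{d+1}{2}$ dimensions, so a generic combination needs at least that many terms. Thus $\mr(\mc{C}_X,\mc{C}_X)\geq\binom{p-1}{2}$.

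Choose $K\geq1$ so that each $\hat{\bl{x}}$ is a linear combination of any $p$ of the generators of $\mc{C}_X$, with coefficients of total absolute value at most $K$. For any seminorm, fewer than $p$ of the generators then have seminorm below $1/K$ times the maximum over all generators. We claim that
\begin{align}
\label{eqn:Linear}
\mr(\mc{C}_X,\mc{C}_Y)\leq7p\quad\text{whenever $Y$ has ratio }\rho>64dK^2.
\end{align}
Let $\bl{W}$ be a non-zero bilinear form that is nonnegative on $\mc{C}_X\times\mc{C}_Y$, and write
\[
Q_{\bl{x}}(\bl{y})=\bl{W}(\hat{\bl{x}},\hat{\bl{y}})=\alpha_{\bl{x}}\Vert\bl{y}\Vert^2-2\langle\bs{\beta}_{\bl{x}},\bl{y}\rangle+\gamma_{\bl{x}},
\]
where the coefficients are linear in $\hat{\bl{x}}$. Call $\bl{x}\in X$ \emph{exceptional} if $Q_{\bl{x}}$ is the zero polynomial, or if one of $|\alpha_{\bl{x}}|$ and $\Vert\bs{\beta}_{\bl{x}}\Vert$ is below $1/K$ times its maximum over $X$. There are at most $3(p-1)$ exceptional points.

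Suppose that $\bl{x}$ is not exceptional and $Q_{\bl{x}}(\bl{y})=0$ for some $\bl{y}\in Y_i$ with $1<i<d$. By \eqref{eqn:Shell}, $\bl{y}$ is interior to the convex hull of $Y_{i+1}$. A concave polynomial that is nonnegative on $Y_{i+1}$ and zero at $\bl{y}$ would vanish identically, so $\alpha_{\bl{x}}>0$. Hence $\bl{y}$ is a nearest point of $Y$ to $\bl{z}_{\bl{x}}=\bs{\beta}_{\bl{x}}/\alpha_{\bl{x}}$. Comparing $\bl{y}$ with any point of $Y_{i-1}$ gives $2\Vert\bl{z}_{\bl{x}}\Vert\geq\rho^i/2-2\rho^{i-1}$. Comparing it with the point of $Y_{i+1}$ that has the largest inner product with $\bl{z}_{\bl{x}}$ gives $(\rho^{i+1}/d-4\rho^i)\Vert\bl{z}_{\bl{x}}\Vert\leq4\rho^{2i+2}$. Therefore
\[
\rho^i/8\leq\Vert\bl{z}_{\bl{x}}\Vert\leq8d\rho^{i+1}.
\]
For any two such points $\bl{x}$ and $\bl{x}'$ we have $\Vert\bl{z}_{\bl{x}}\Vert\leq K^2\Vert\bl{z}_{\bl{x}'}\Vert$. As $\rho>64dK^2$, the corresponding shell indices differ by at most one. Including the first and last shells, there are thus at most four shells that contain all zeros in $Y$ of all non-exceptional $Q_{\bl{x}}$.

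A matrix on the boundary of $\mc{C}_X\otimes\mc{C}_Y$ is annihilated by some such $\bl{W}$. It is then a nonnegative combination of products $\hat{\bl{x}}\otimes\hat{\bl{y}}$ in which $\bl{x}$ is exceptional or $\bl{y}$ lies in one of these shells. Merging terms with a common factor shows that its rank is at most $7(p-1)$. Any other matrix of the cone is brought to the boundary by subtracting a multiple of one product $\hat{\bl{x}}\otimes\hat{\bl{y}}$. This proves \eqref{eqn:Linear}.

Finally, choose an infinite sequence of configurations, each with a ratio large enough that \eqref{eqn:Linear} applies to it and every earlier one. They all have $d(d+1)$ points, so there are only finitely many possible sign patterns for the $p\times p$ determinants of their labeled generators. Some configuration $X$ and some later configuration $Y$ have the same pattern. Take $\mc{C}=\mc{C}_X$ and $\mc{C}'=\mc{C}_Y$.
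\end{proof}

\section{Conclusion and Future Directions}
The maximum ND rank is governed by the multiplicities of the elements of the posets, whereas the maximum rank for general polyhedral cones depends on metric information that their face lattices do not contain. Two questions about order cones remain. First, Theorem \ref{thm:Main} is not an exact formula, and we have not tried to optimize its logarithmic factors. For posets with a greatest element, it would be interesting to know whether the largest set of tuples with the first two properties in Lemma \ref{lem:Independent} gives the maximum ND rank up to a constant. Second, the theorem fixes the exponent of the maximum ND rank only when $m=\Gamma^{o(1)}$. The zigzag example in Section \ref{sec:Formula} shows that posets with many more maximal elements require a different formula, and we do not know whether an efficiently computable one exists.

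\end{document}
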